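# The Memory Cost of Dominating the Chi-Square Test on Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming algorithms for Pearson's chi-square test have aimed to approximate its statistic on every input. A test needs less. We say that an estimate *dominates* the statistic if it is at least as large on every input and is close to it under the null hypothesis, in whatever order the items arrive. We study the memory that domination costs on streams of length at most $N$, at a fixed error probability.

For ordered data from a universe of size $U$, with up to $K$ roughly equiprobable bins and a null distribution named after the stream, $O(K\epsilon^{-2}\log^2U\log N)$ bits give a null error of $O(\epsilon)$ standard deviations. The earlier algorithm, which has a stronger worst-case guarantee, stores $O(K^2\sqrt N\log N)$ items. We prove that our one-sample bound is optimal up to a constant factor when $U$ is large, $U\ge(K/\epsilon)^6$ and $N\ge U^{20}$.

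For two categorical streams of comparable lengths over $K$ categories, relative error $\eta$ costs $\min\{K,\eta^{-1}\sqrt{N/K}\}$ bits up to polylogarithmic factors in $N$. This holds when $K$ and $N/K$ exceed a constant and $N/K\ge\eta^{-2}$. For fixed $\eta$, the worst case over $K$ is therefore about $N^{1/3}$ bits.

**KEYWORDS:** data streams, chi-square, sketches, lower bounds, Fisher information

## 1 INTRODUCTION

An analyst who summarizes a stream often decides only later what to compare it with. Farrow, Li, Zaki and Lall [10] showed how to run the chi-square test in this situation. For continuous data they use a quantile sketch of size $O(K^2\sqrt N\log N)$. For categorical data they prove that approximating the statistic within a factor of two takes $\Omega(\min\{N/K,K\})$ space, and they offer a sampling heuristic.

Both results concern the value of the statistic. The analyst, however, wants a test that keeps its level and finds what Pearson's test would find. Neither requirement forbids rejecting a stream that is visibly not a null sample, even if its statistic happens to be small. This suggests the question that we study: *how much memory is needed to never understate the chi-square statistic, while overstating it only slightly under the null hypothesis?*

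Our algorithms may report an infinite statistic when they see other evidence against the null hypothesis. They are therefore tests of the hypotheses stated in [10], that the data follow a given distribution or that two samples share one. They do not estimate the statistic on arbitrary data. In exchange they use far less memory, and they assume nothing about the order of arrival.

### 1.1 Contributions

All bounds are for a fixed error probability of at most $1/3$.

- We dominate the one-sample test over a universe of size $U$ in $O(K\epsilon^{-2}\log^2U\log N)$ bits (Theorem 4.1). The two-sample test needs, in addition, two quantile sketches whose accuracy does not depend on $N$ (Theorem 5.1).
- We prove a matching one-sample lower bound for large $U\ge(K/\epsilon)^6$ and $N\ge U^{20}$ (Theorem 4.3). Every logarithm is necessary, even for an algorithm that only accepts or rejects.
- We dominate the categorical test, for streams whose lengths are within a factor of two, in $\tilde O(\min\{K,\ \eta^{-2}+\eta^{-1}\sqrt{N/K}\})$ bits (Theorem 6.2). For fixed $\eta$, the term $N/K$ in the lower bound of [10] is replaced by its square root.
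- We show that $\Omega(\min\{K,\eta^{-1}\sqrt{N/K}\})$ bits are necessary once $K$ and $N/K$ exceed a constant (Theorem 6.1).

**Organization:** Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5 and 6 treat the one-sample, two-sample and categorical tests. Section 7 concludes.

## 2 RELATED WORK

The closest work is [10], which builds on quantile sketches [11], on Lall's streaming Kolmogorov–Smirnov test [16], and on lower bounds for divergences [12]. Our asymmetric guarantee is an instance of what Marcussen, Rubinfeld and Sudan [18] call quality control: average-case completeness with worst-case soundness. They study it for query algorithms on graphs.

Lebeda and Tětek [17] test identity in Kolmogorov distance in polylogarithmic space. Diakonikolas et al. [9] and Canonne and Yang [6] test discrete distributions with little memory, partly by merging categories at random. These guarantees are for streams that arrive i.i.d. and for alternatives that are far in Kolmogorov or total variation distance. Ours hold in every order and for every input with a large Pearson statistic. Andoni, Malkin and Nosatzki [2] use sketches for two-party distribution testing.

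Our continuous algorithm uses CountSketch [1, 7] on dyadic intervals, a structure known from quantile estimation [21]; see [5] for a recent view through matrix factorization. Our categorical algorithm combines the coordinated sampling of [10] with subsampling at geometric rates, as in [15].

The continuous lower bound draws on several ideas. Barnes, Han and Özgür [3] bound the Fisher information of a short message. Wu, Wang and Deng [22] gain a further logarithm for i.i.d. Gaussian streams through a harmonic sum over time scales, and Lemma 4.2 is a statement of the same kind. Braverman and Zamir [4] also sum information over scales. Hiding an input behind many random batches is a device from reductions to linear sketches [14]. The factor $\log^2U$ is the squared factorization norm of the prefix-sum matrix [19].

## 3 PROBLEM DEFINITION

An algorithm reads at most $N$ items in one pass and then receives a query. Memory is measured in bits during the pass. The input and the query do not depend on the algorithm's coins. Our upper bounds count random seeds, while our lower bounds allow them for free. We write $g(A)=\sum_{x\in A}g_x$, and $\tilde O$ hides powers of $\log N$.

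### 3.1 One-Sample Continuous

Items lie in the ordered set $[U]$; for example, they may be floating-point numbers. We assume $N\ge\log U$. The stream has length $n$ and frequency vector $f$. A query is a distribution $F$ and a partition into intervals $A_1,\dots,A_k$, where $2\le k\le K$ and each $F(A_i)\ge1/(4k)$. The statistic is
$$\chi^2=\sum_{i=1}^k\frac{(f(A_i)-nF(A_i))^2}{nF(A_i)}.$$
A *null input* is an i.i.d. sample from $F$ of any fixed length at most $N$. It may be presented in any order, and the order may depend on the sample.

### 3.2 Two-Sample Continuous and Categorical

Two streams of lengths $n$ and $m$, with $n+m\le N$, arrive in any interleaving. If bin $i$ has counts $S_i$ and $R_i$, then
$$\chi^2=\sum_{i=1}^k\frac{\big(S_i\sqrt{m/n}-R_i\sqrt{n/m}\big)^2}{S_i+R_i},$$
with empty bins contributing zero. A null input consists of two independent i.i.d. samples from one distribution, again in any order.

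In the continuous case the bins are $k\le K$ intervals, each holding at least a $1/(4k)$ fraction of the pooled data. In the categorical case the bins are the categories $1,\dots,K$, so $k=K$. There we assume $2\le K\le N$ and $1/2\le n/m\le2$.

### 3.3 Domination

Fix $0<\delta\le1/3$. Constants in upper bounds may depend on $\delta$.

**Definition 3.1.** An algorithm with output $\hat\chi^2\in\mathbb R\cup\{\infty\}$ *dominates the test with slack* $\eta\in(0,1]$ if:

- **(D1)** on every input, $\hat\chi^2\ge\chi^2$ with probability at least $1-\delta$ over its coins;
- **(D2)** on every null input, $\hat\chi^2\le\chi^2+\eta(k+\chi^2)$ with probability at least $1-\delta$ over the sample and its coins.

Let $c$ be Pearson's critical value and $c'=c+\eta(k+c)$. Rejecting when $\hat\chi^2>c'$ raises Pearson's level by at most $\delta$, and it catches each input with $\chi^2>c'$ with probability at least $1-\delta$. Rejecting when $\hat\chi^2>c$ catches everything that Pearson's test does, with the same probability, and moves the slack into the level.

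Under the null hypothesis, $\chi^2$ is about $k$ with fluctuations of order $\sqrt k$. Slack $\epsilon/\sqrt k$ therefore amounts to $O(\epsilon)$ standard deviations. We always take $0<\epsilon\le1$.

Our lower bounds also cover a *one-bit test with threshold $c$*. This is an algorithm that rejects null inputs with probability at most $1/3$ and rejects each input having $\chi^2>c$ with probability at least $2/3$.

| symbol | description |
|---|---|
| $N$ | bound on the total length |
| $U$ | size of the ordered universe |
| $K$, $k$ | largest and actual number of bins |
| $\eta$ | slack; $\eta=\epsilon/\sqrt k$ for continuous data |
| $\delta$ | error probability |
| $s$ | memory in bits |

**Table 1: Notation**

## 4 ONE-SAMPLE TEST

The error of a linear sketch is proportional to the Euclidean norm of the sketched vector. After the expected counts are subtracted, this norm is small under the null hypothesis. The sketch can also measure the norm, so it knows when its own estimate is unreliable.

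### 4.1 One-Sample Algorithm

Pad the universe so that $U=2^\ell$. For $g\in\mathbb R^U$, let $\Psi g$ list the sums $g(I)$ over all dyadic intervals $I$. These intervals form $\ell+1$ levels.

A CountSketch matrix $\Phi$ has $w$ rows and one random sign in each column. The positions of the signs are pairwise independent, and the signs themselves are 4-wise independent and independent of the positions. The standard moment calculation [1, 7] gives
$$\mathbb E\langle\Phi u,\Phi v\rangle=\langle u,v\rangle,\qquad \operatorname{Var}\langle\Phi u,\Phi v\rangle\le2\|u\|^2\|v\|^2/w.\tag{1}$$

Put $y=\Psi(f-nF)/\sqrt n$ and $\pi_i=F(A_i)$. Split $A_i$ into at most $2\ell$ dyadic intervals, and let $u_i$ be $\pi_i^{-1/2}$ times the indicator vector of these pieces. With $z_i=\langle u_i,y\rangle$ we have $\chi^2=\|z\|^2$.

> **Algorithm 1** OneSample
>
> Set $E=4(\ell+1)/\delta$ and $w=\lceil5120K\ell E/(\delta\epsilon^2)\rceil$. Draw independent matrices $\Phi,\Phi'$.
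>
> 1. During the pass, maintain $n$, $\Phi\Psi f$ and $\Phi'\Psi f$.
> 2. Given the query, compute $\Phi y$ and $\Phi'y$ by linearity.
> 3. If $\|\Phi y\|^2>2E$, return $\infty$.
> 4. Compute $Q=\sum_i\langle\Phi u_i,\Phi y\rangle\langle\Phi'u_i,\Phi'y\rangle$.
> 5. Return $(k+Q)/(1-\zeta)-k$, where $\zeta=\epsilon/(4\sqrt k)$.

**Theorem 4.1.** *Algorithm 1 dominates the one-sample test with slack $\epsilon/\sqrt k$, using $O(K\epsilon^{-2}\log^2U\log N)$ bits.*

*Proof.* Fix the input. By (1) and Chebyshev's inequality, except with probability $8/w\le\delta/4$,
$$\tfrac12\|y\|^2\le\|\Phi y\|^2\le\tfrac32\|y\|^2.\tag{2}$$

Suppose that $\|y\|^2\le4E$. The vectors $u_i$ have disjoint supports, and $\|u_i\|^2\le10k\ell$ because $\pi_i\ge1/(5k)$. By (1), the vector $(\langle\Phi u_i,\Phi y\rangle)_i$ has mean $z$ and covariance matrix $C\preceq\nu I$, where $\nu=80k\ell E/w\le\delta\epsilon^2/64$. Since $Q$ is the inner product of two independent copies of this vector, $\mathbb EQ=\|z\|^2$ and
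$$\operatorname{Var}Q=2z^{\mathsf T}Cz+\operatorname{tr}C^2\le\nu(2\|z\|^2+k)\le\frac\nu k(k+\|z\|^2)^2.$$
Hence, except with probability $\nu/(k\zeta^2)\le\delta/4$,
$$(1-\zeta)(k+\|z\|^2)\le k+Q\le(1+\zeta)(k+\|z\|^2).\tag{3}$$

If $\|y\|^2>4E$, then (2) makes the output infinite. Otherwise (3) makes it at least $\chi^2$. This proves (D1).

On a null input, each level contributes $\sum_IF(I)(1-F(I))\le1$ to $\mathbb E\|y\|^2$. So $\|y\|^2\le E$ except with probability $\delta/4$. In that case (2) shows that line 3 does not return, and (3) gives
$$k+\hat\chi^2\le\frac{1+\zeta}{1-\zeta}(k+\chi^2).$$
Since $\zeta\le1/5$, we have $(1+\zeta)^2/(1-\zeta)\le1+4\zeta$. This proves (D2), with a factor $1+\zeta$ to spare.

Finally, the $2w$ counters have $O(\log N)$ bits each, and the seeds have $O(\log U)$ bits. □

### 4.2 Computational Analysis

An insertion changes $2(\ell+1)$ counters. A query takes $O(U+w)$ operations, including the time to sketch $F$. The distribution, the bins and the significance level can all be chosen after the pass.

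Taking $\epsilon=1/\sqrt K$ gives constant additive error whenever the null statistic is $O(k)$, which is the accuracy sought in [10]. The memory is then $O(K^2\log^2U\log N)$ bits.

### 4.3 Lower Bound

We first show that a small memory cannot notice a shift in a well-spread random direction. Information is measured in nats, and $d_{TV}$ denotes total variation distance.

For a random vector $V$ with smooth positive density $g$, let $J(V)=\int\nabla g\,\nabla g^{\mathsf T}/g$ and $\mathcal J(V)=\operatorname{tr}J(V)$. We use three classical facts [8, 20].

1. Adding an independent vector does not increase $\mathcal J$.
2. For independent $V_1,\dots,V_r$, we have $\mathcal J(\sum V_i)\le r^{-2}\sum\mathcal J(V_i)$.
3. If $V$ has finite variance and $Z$ is an independent standard Gaussian, then $\frac d{dt}\mathsf h(V+\sqrt tZ)=\frac12\mathcal J(V+\sqrt tZ)$ for $t>0$. Here $\mathsf h$ is differential entropy.

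**Lemma 4.2.** *Let $X_1,\dots,X_T$ be independent $\mathcal N(0,UI_d)$ vectors, with $d\le U$ and $T\ge2$. Let $\Pi$ take at most $2^{sT}$ values, $s\ge1$, and suppose that the $X_i$ remain independent given $\Pi$. Let $Z\sim\mathcal N(0,I_d)$ and $\omega$ be independent of each other and of $(X,\Pi)$. Let $p=p(\omega)$ satisfy $\mathbb E\,pp^{\mathsf T}\preceq\beta I$. Then $Y=Z-\sum X_i$ satisfies*
$$d_{TV}\big((\omega,\Pi,Y),(\omega,\Pi,Y+p)\big)\le\tfrac12\sqrt{3\beta s/\ln T}.$$

*Proof.* Write $\mathcal J(\cdot\mid\Pi)$ for the average of $\mathcal J$ over the conditional laws given $\Pi$. Define
$$\varphi(t)=\frac1T\sum_i\mathcal J(X_i+\sqrt tZ\mid\Pi).$$
By fact 1, $\varphi$ is nonincreasing. By fact 3,
$$\tfrac12\int_0^1\mathcal J(X_i+\sqrt tZ\mid\Pi)\,dt\le\mathsf h(X_i+Z)-\mathsf h(X_i\mid\Pi)=\tfrac d2\ln(1+1/U)+I(X_i;\Pi).$$
Independence gives $\sum_iI(X_i;\Pi)\le sT\ln2$. Therefore $\int_0^1\varphi\le1+2s\ln2\le3s$.

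Now choose $r$ of the $T$ indices. Split $Z$ into $r$ independent Gaussians of covariance $I/r$, and attach one to each chosen $X_i$. Apply facts 1 and 2 conditionally on $\Pi$, and average over the choice of indices. This gives $\mathcal J(Y\mid\Pi)\le\varphi(1/r)/r$ for every $r\le T$. Consequently
$$3s\ge\frac{\varphi(1/T)}T+\sum_{r=1}^{T-1}\frac{\varphi(1/r)}{r(r+1)}\ge\mathcal J(Y\mid\Pi)\ln T.$$

For any $V$ with density $g$ and any fixed $p$,
$$2d_{TV}(V,V+p)\le\int|\langle p,\nabla g\rangle|\le\sqrt{p^{\mathsf T}J(V)p}.$$
Apply this given $(\omega,\Pi)$. Since $\omega$ and $\Pi$ are independent, Jensen's inequality bounds the average of the right side by $\sqrt{\beta\mathcal J(Y\mid\Pi)}$. □

**Theorem 4.3.** *There is a constant $U_0$ with the following property. If $U\ge\max\{U_0,(K/\epsilon)^6\}$ and $N\ge U^{20}$, then dominating the one-sample test with slack $\epsilon/\sqrt k$ requires*
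$$\Omega(K\epsilon^{-2}\log^2U\log N)$$
*bits, even for exactly equiprobable bins. For fixed $\theta\ge1$, the same statement with $\epsilon=1$ holds for one-bit tests with threshold $k+\theta\sqrt k$, with constants depending on $\theta$.*

*Proof.* We may take $K$ even and $k=K$. Terms $o(1)$ refer to $U\to\infty$, uniformly in the other parameters. Let $\tau=10^4\epsilon$ for domination, and let $\tau=500(\theta+17)$ for one-bit tests.

*Step 1: the query.* Let $B$ be the largest multiple of 4 with $KB^2\le U$. Then $B\ge U^{5/12}/2$.

Form $K/2$ consecutive blocks. Each consists of a left padding point, $B$ cells of $B$ points each, and a right padding point. Leftover points get probability zero, join the last bin, and play no further role. Every point in a cell has probability $1/(2KB^2)$.

In each block, independently, choose a uniform cell and a uniform $t\in\{B/4+1,\dots,3B/4\}$. Cut the block after the $t$-th point of that cell. The two sides are bins. Give the padding points the probabilities that bring each bin to $1/K$; each of these is at least $1/(2K)$. This defines $F$ and the partition.

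Put $\lambda=NF/2$. Each bin has $\lambda$-mass $\Lambda=N/(2K)$. Each point in a cell has mass $\lambda_0=\Lambda/(2B^2)\ge N^{0.95}/4$, and the padding points have more.

*Step 2: Gaussian counts.* Given the cuts, draw $G\sim\mathcal N(\lambda,\operatorname{diag}\lambda)$. Let $\mathcal V$ be the space of vectors that vanish on the padding points and sum to zero on every cell. Because $\lambda$ is constant on cells,
$$G=a+\sqrt{\lambda_0}\,Z,$$
where $a$ is $G$ averaged over each cell and $Z$ is a standard Gaussian on $\mathcal V$. The vector $Z$ is independent of $\omega=(\text{cuts},a)$.

Let $\Delta_j(g)$ be the sum of $g$ over the left bin of block $j$ minus its sum over the right bin. Given the cuts, the $\Delta_j(a)$ are independent centered Gaussians with variances in $[\Lambda,2\Lambda]$. Their signs $\sigma_j$ are therefore independent and uniform.

*Step 3: the shift.* In the cut cell of block $j$, let
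$$\kappa_j(x)=\frac1{t+\frac12-x}\quad\text{for }|t+\tfrac12-x|<B/4,$$
where $x$ is the position within the cell. Let $\kappa_j=0$ elsewhere. Then $\kappa_j\in\mathcal V$ and $\Delta_j(\kappa_j)=2H$, where $H=\sum_{i=0}^{B/4-1}(i+\frac12)^{-1}\ge\ln(B/2)$.

The Fourier transform of this kernel has modulus
$$4\,\Big|\sum_{i=0}^{B/4-1}\frac{\sin((2i+1)\phi/2)}{2i+1}\Big|.$$
The sum is a partial sum of the Fourier series of a square wave, so it is bounded by an absolute constant. There are $B^2/2$ possible cuts. Parseval's identity thus gives $\mathbb E\langle\kappa_j,v\rangle^2=O(B^{-2})\|v_j\|^2$, where $v_j$ is the restriction of $v$ to block $j$.

Set $\mu=\tau\sqrt{\Lambda/K}$ and
$$p=\frac\mu{H\sqrt{\lambda_0}}\sum_j\sigma_j\kappa_j,\qquad G^b=G+b\sqrt{\lambda_0}\,p\quad(b=0,1).$$
The signs remove all cross terms, so $\mathbb E\,pp^{\mathsf T}\preceq\beta I$ with
$$\beta=O\Big(\frac{\mu^2}{H^2\lambda_0B^2}\Big)=O\Big(\frac{\tau^2}{K\log^2U}\Big).\tag{4}$$

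*Step 4: the shift raises the statistic.* Extend $\chi^2$ to real vectors $g$ by using the total $|g|=\sum_x g_x$ in place of $n$. For $v\in\mathcal V$,
$$\chi^2(a+v)-\chi^2(a)=\frac K{2|a|}\sum_j\big(2\Delta_j(a)\Delta_j(v)+\Delta_j(v)^2\big).\tag{5}$$
Here $|a|=|G|=(1+O(N^{-1/4}))K\Lambda$ with probability $1-o(1)$.

Only the cut cell contributes to $e_j=\Delta_j(\sqrt{\lambda_0}Z)$, so its variance is at most $\lambda_0B=\Lambda/(2B)$. Since $K/\epsilon^2\le U^{1/3}=o(B)$,
$$\Lambda^{-1}\,\mathbb E\sum_j\big(|\Delta_j(a)||e_j|+e_j^2\big)=O(K/\sqrt B)=o(\epsilon\sqrt K).$$
By (5) and Markov's inequality, with probability $1-o(1)$,
$$\chi^2(G^0)=\chi^2(a)+o(\epsilon\sqrt K).\tag{6}$$

For $G^1$ we have $\Delta_j(v)=2\mu\sigma_j+e_j$. The $j$-th summand of (5) is then at least $4\mu|\Delta_j(a)|-2|\Delta_j(a)||e_j|$. Each $|\Delta_j(a)|$ is below $\sqrt\Lambda/200$ with probability at most $1/200$. By Markov's inequality, $\sum_j|\Delta_j(a)|\ge K\sqrt\Lambda/800$ with probability at least $0.99$. Hence, with probability at least $0.99-o(1)$,
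$$\chi^2(G^1)\ge\chi^2(a)+(1-o(1))\,\tau\sqrt K/400.\tag{7}$$

Finally, $\chi^2(G)\,|G|/(K\Lambda)$ has the chi-square law with $K-1$ degrees of freedom. Chebyshev's inequality and (6) give, with probability at least $0.99-o(1)$,
$$|\chi^2(a)-K|\le17\sqrt K.\tag{8}$$

*Step 5: the streams.* Let $T=\lceil N^{0.1}\rceil$ and $\gamma=N^{0.6}$. Draw independent Gaussians $X_1,\dots,X_T$ on $\mathcal V$ with covariance $UI$, and put $Y=Z-\sum X_i$. Stream $b$ consists of $T+1$ batches, each in sorted order, with frequency vectors
$$\lfloor\gamma\mathbf 1+\sqrt{\lambda_0}X_i\rfloor\quad(i\le T),\qquad\lfloor a-T\gamma\mathbf 1+\sqrt{\lambda_0}(Y+bp)\rfloor.$$
Negative entries are replaced by zero.

With probability $1-o(1)$, every coordinate of $\sqrt{\lambda_0}X_i$, of $G-\lambda$ and of $\sqrt{\lambda_0}p$ is at most $\gamma$ in absolute value. On this event no entry is negative, because $T\gamma=o(\lambda_0)$, and the length is at most $N$. The total frequency vector is then
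$$f^b=\lfloor G^b-\rho\rfloor,$$
where $\rho$ depends only on the $X_i$ and has entries in $[0,T]$.

This rounding does not affect Step 4. Write $Kg(A_i)/|g|=1+\xi_i$. For $x\in A_i$, the derivative of $\chi^2(g)$ in $g_x$ is $2\xi_i-K^{-1}\sum_l\xi_l^2$. On the box $\|g-\lambda\|_\infty\le3\gamma$ this is $O(N^{-0.35})$. Thus
$$|\chi^2(f^b)-\chi^2(G^b)|=O(UTN^{-0.35})=o(\epsilon).$$

Stream 0 is also nearly a null input. Stirling's formula, applied within $\lambda_x^{0.55}$ of the mean, shows that $\lfloor\mathcal N(\lambda_x,\lambda_x)\rfloor$ is within distance $O(\lambda_x^{-1/3})$ of $\mathrm{Poisson}(\lambda_x)$. The shift by $\rho_x$ adds $O(T/\sqrt{\lambda_x})$. Summed over $x$, these distances are $o(1)$. Independent Poisson counts, given their total, are the counts of an i.i.d. sample from $F$. Since null inputs may be ordered arbitrarily, the null guarantee applies to stream 0 with an additional failure probability of $o(1)$.

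*Step 6: conclusion.* Consider a dominating algorithm and the event $\hat\chi^2>\chi^2(a)+21\epsilon\sqrt K$. By (D2), (6) and (8), it has probability at most $1/3+0.01+o(1)$ on stream 0. By (D1) and (7), it has probability at least $2/3-0.01-o(1)$ on stream 1. For a one-bit test, (7) and (8) give $\chi^2(f^1)>K+\theta\sqrt K$ with probability at least $0.98-o(1)$. In both cases the laws of $(\omega,\text{output})$ on the two streams are at distance at least $0.3$.

Condition on the algorithm's seed, and let $\Pi$ list its states after the first $T$ batches. Given the $X_i$, the probability of a list is a product whose $i$-th factor depends only on $X_i$. So the $X_i$ are independent given $\Pi$. The output can be generated from $(\omega,\Pi,Y+bp)$. Lemma 4.2 now yields
$$0.3\le\tfrac12\sqrt{3\beta s/\ln T},$$
and (4) completes the proof. □

## 5 TWO-SAMPLE TEST

With two streams, the sketch of one takes the place of the expected counts. Quantile sketches are still useful for choosing bins and estimating denominators, but neither task needs much precision.

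**Theorem 5.1.** *The two-sample continuous test can be dominated with slack $\epsilon/\sqrt k$ using $O(K\epsilon^{-2}\log^2U\log N)$ bits together with $O(K^{3/2}\epsilon^{-1}\log N)$ words of $O(\log(UN))$ bits. The streams may be sketched separately with shared seeds.*

*Proof.* Let the frequency vectors be $f$ and $f'$. Sketch both as in Algorithm 1, and put
$$y=\sqrt{\frac{nm}{n+m}}\;\Psi\Big(\frac fn-\frac{f'}m\Big).$$
With the weights $\pi_i^*=(S_i+R_i)/(n+m)$ in place of $\pi_i$, we again have $\chi^2=\|z\|^2$. On a null input each level contributes at most 1 to $\mathbb E\|y\|^2$, as before.

A Greenwald–Khanna sketch gives the fraction of a stream below any value to within $O(\alpha)$, using $O(\alpha^{-1}\log N)$ words [11, 16]. Keep one for each stream, with $\alpha$ a small constant times $\epsilon K^{-3/2}$. These sketches estimate each $\pi_i^*$ to within $\zeta/(16k)$. Subtracting this error from the estimate gives weights $\pi_i$ with
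$$\pi_i^*/(1+\zeta)\le\pi_i\le\pi_i^*.$$

Run lines 3–5 of Algorithm 1 with these weights. Then $\pi_i\ge1/(5k)$ and $\chi^2\le\|z\|^2\le(1+\zeta)\chi^2$. The proof of Theorem 4.1 applies, and its spare factor absorbs the loss. □

The quantile sketches are deterministic. The bins may therefore be read from them, as in [10], provided each bin holds the required share of the data.

## 6 CATEGORICAL DATA

The categorical statistic divides each squared difference by a count that is unknown until the stream ends. We show that this gives the problem a different memory cost.

Let $q=n/(n+m)\in[1/3,2/3]$. For a set $P$ of categories with counts $S_P$ and $R_P$, define
$$n_P=S_P+R_P,\qquad d_P=\frac{S_P-qn_P}{\sqrt{q(1-q)}},\qquad t_P=\frac{d_P^2}{n_P},$$
with $t_P=0$ if $n_P=0$. Then $\chi^2=\sum_it_i$. Since $|d_i|\le\sqrt2\,n_i$, we also have
$$d_i^2\ge t_i^2/2.\tag{9}$$

On a null input, $S_P$ is hypergeometric given the pooled counts. The variance formula and Hoeffding's inequality for sampling without replacement [13] give
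$$\mathbb E\,t_P\le1,\qquad\Pr(t_P>L)\le2e^{-4L/9}.\tag{10}$$

### 6.1 Lower Bound

A batch of about $\sqrt{N/K}$ copies of one label, all in one stream, looks like noise if the label is already common. If the label is new, the batch contributes heavily to the statistic. The algorithm must therefore remember something about which labels are common.

**Theorem 6.1.** *There is a constant $C_0$ such that, if $K\ge C_0$ and $N\ge C_0K$, dominating the categorical test with slack $\eta$ requires*
$$\Omega\big(\min\{K,\ \eta^{-1}\sqrt{N/K}\}\big)$$
*bits. For fixed $\theta\ge1$, the same statement with $\eta=1$ holds for one-bit tests with threshold $\theta K$, with constants depending on $\theta$.*

*Proof.* Let $g=52\eta$ for domination, and let $g=\theta+1$ for one-bit tests. Set
$$K'=\lfloor K/2\rfloor,\qquad\lambda=\frac N{4K'},\qquad h=\lfloor\sqrt\lambda\rfloor,\qquad\rho=\max\Big\{\frac{64g}h,\frac{800}{K'}\Big\}.$$
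For large $C_0$ we have $h\ge8000$ and $\rho\le1/2$.

*The null input.* Name $2K'$ of the categories $(j,0)$ and $(j,1)$, for $j\le K'$. Draw uniform bits $x_j$. Give category $(j,x_j)$ independent $\mathrm{Poisson}(\lambda)$ counts $S_j$ and $R_j$ in the two streams, and give its partner no items. Given $x$ and the lengths, this is a null input. For large $C_0$, the lengths are admissible with probability at least $0.99$. When they are not, we set all terms $t_j$ to zero.

Let $\psi$ be the $\mathrm{Poisson}(\lambda)$ mass function. Put each $j$ in a set $J$, independently, with probability $\rho\min\{1,\psi(S_j-h)/\psi(S_j)\}$. Let $a_j=S_j-h$ for $j\in J$, and $a_j=S_j$ otherwise. Then
$$\Pr(j\in J,\ a_j=v)=\rho\min\{\psi(v),\psi(v+h)\},\qquad\Pr(j\notin J,\ a_j=v)\ge(1-\rho)\psi(v).$$
The mass function $\psi$ is unimodal, so shifting it by $h$ moves it by at most $h\max\psi\le1/2$ in total variation. It follows that
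$$\Pr(j\in J)\ge\rho/2,\qquad\Pr(j\in J\mid a,R)\le2\rho.\tag{11}$$

Present the whole second stream, followed by $a_j$ copies of each $(j,x_j)$ in the first stream. Call the memory state at this point $M$. Input 0 ends with $h$ more copies of $(j,x_j)$ in the first stream for each $j\in J$. Input 1 ends instead with $h$ copies of $(j,x_j')$ for each $j\in J$, where the $x_j'$ are fresh uniform bits. Write $\chi_0^2$ and $\chi_1^2$ for the two statistics. Note that $\chi_0^2$ is a function of $(a,R,J)$.

*The gap.* Let $J'=\{j\in J:x_j'\ne x_j\}$. Its size is binomial with mean at least $\rho K'/4\ge200$. So $|J'|\ge\rho K'/8$ except with probability $e^{-25}$.

The two inputs have the same lengths. For $j\in J'$, the term $t_j$ of input 0 is replaced by two nonnegative terms, one of which equals $h(1-q)/q\ge h/2$. All other terms are unchanged.

Given the counts, each $j$ joins $J$ with probability at most $\rho$. By (10) and Markov's inequality, $\sum_{j\in J}t_j\le100\rho K'$ with probability at least $0.99$. On these events,
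$$\chi_1^2-\chi_0^2\ge\rho K'(h/16-100)\ge\rho K'h/20\ge gK.$$

Also by (10), $\chi_0^2\le50K$ with probability at least $0.99$. A dominating algorithm therefore distinguishes the inputs through the event $\hat\chi^2>\chi_0^2+51\eta K$. A one-bit test distinguishes them by its answer. In both cases the laws of $(a,R,J,\text{output})$ are at distance at least $1/3-0.05>1/4$.

*The information.* Condition on the seed and on $(a,R)$. The bits $x_j$ are still independent and uniform, and $(x,M)$ is independent of $J$. For each fixed $J$, the chain rule and the independence of the bits give
$$I(M;x_J)\le\sum_{j\in J}I(M;x_j\mid x_1,\dots,x_{j-1}).$$
Averaging over $J$ and using (11), we obtain $I(M;x_J\mid J)\le2\rho\,I(M;x)\le2\rho s\ln2$.

The left side is the relative entropy between the laws of $(M,J,x_J)$ and $(M,J,x_J')$. These triples determine the rest of the two runs. Pinsker's inequality gives $1/4\le\sqrt{\rho s}$, so $s\ge1/(16\rho)$, as claimed. □

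### 6.2 Algorithm

Sampling categories estimates the sum of the small terms well, but it can miss a few large ones. To catch those, we also merge random sets of categories into *pools* and test each pool as if it were a single category.

A pool $P$ of rate $r$ contains each category with probability $r$, pairwise independently. A separate family of 4-wise independent signs splits it into halves $P^+$ and $P^-$. Below, $C_1$ is a large constant depending on $\delta$, and $C_2$ is a large constant depending on $\delta$ and $C_1$.

> **Algorithm 2** Categorical
>
> Set $L=C_1\ln N$, $w=\lceil C_2L/\eta^2\rceil$ and $W=\lceil C_2\eta^{-1}\sqrt{N/K}\,\ln^{3/2}N\rceil$. If $w+W\ge K$, keep all counts and return $\chi^2$. Otherwise:
>
> 1. Draw $w$ categories $i_1,\dots,i_w$ uniformly with replacement.
> 2. For each power of two $r\in(1/(8K),1/4]$, draw $W$ independent pools of rate $r$.
> 3. During the pass, count the items of each stream in total, in each sampled category, and in each half of each pool.
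> 4. If some half has $t_{P^\pm}>L$, return $\infty$.
> 5. Compute $Q=(K/w)\sum_j\min\{t_{i_j},16L\}$.
> 6. Return $(K+Q)/(1-\eta/6)-K+\eta K/2$.

**Theorem 6.2.** *Algorithm 2 dominates the categorical test with slack $\eta$, using*
$$O\big(\min\{K\log N,\ \ \eta^{-2}\log^2N+\eta^{-1}\sqrt{N/K}\,\log^{7/2}N\}\big)$$
*bits.*

*Proof.* The case of exact counts is immediate, so assume $w+W<K$. Each sampled category and each pool needs $O(\log N)$ bits, including its seed. There are $O(\log K)$ rates. This gives the second expression. We also keep exact counts whenever that is cheaper, which gives the minimum.

Let $\chi_*^2=\sum_i\min\{t_i,16L\}$. Then $\mathbb EQ=\chi_*^2$ and
$$\operatorname{Var}Q\le16LK\chi_*^2/w\le4L(K+\chi_*^2)^2/w.$$
Except with probability $\delta/2$, the quantity $K+Q$ is within a factor $1\pm\eta/6$ of $K+\chi_*^2$. The value in line 6 then lies in the interval
$$\big[\,\chi_*^2+\eta K/2,\ \ \chi^2+\eta(K+\chi^2)\,\big].\tag{12}$$

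On a null input, (10) and a union bound over the $O(K\log K)$ halves show that line 4 returns with probability at most $\delta/2$. This proves (D2).

For (D1), call category $i$ an *outlier* if $t_i>16L$. If the outliers contribute at most $\eta K/2$ to $\chi^2$, then (12) suffices. We show that otherwise line 4 returns with probability at least $1-\delta$.

Sort the outliers so that $t_{(1)}\ge t_{(2)}\ge\cdots$. Their sum is at most $(1+\ln K)\max_hh\,t_{(h)}$. So there is a set $\mathcal O$ of $h$ outliers, each with $t_i\ge t$, such that
$$ht\ge\frac{\eta K}{2(1+\ln K)}.\tag{13}$$
Define
$$r^*=\frac14\max\Big\{\frac1K,\ \min\Big\{\frac1h,\frac{t^2}{32LN}\Big\}\Big\},$$
and consider one pool $P$ whose rate $r$ lies in $(r^*/2,r^*]$.

For $i\in\mathcal O$, let $\mathcal E_i$ be the event that $P\cap\mathcal O=\{i\}$ and $n_{P\setminus\{i\}}\le t^2/(32L)$. Condition on $i\in P$. There are two cases.

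- If $r\le1/(4K)$, then $P=\{i\}$ with probability at least $3/4$.
- Otherwise $rh\le1/4$ and $rN\le t^2/(128L)$. A union bound and Markov's inequality show that $\mathcal E_i$ holds with probability at least $1/2$.

The events $\mathcal E_i$ are disjoint, so one of them occurs with probability at least $hr/2$. A maximum of two numbers is at least their geometric mean. Together with (13), this gives
$$\frac{hr}2\ge\frac1{16}\min\Big\{1,\frac{ht}{\sqrt{32LNK}}\Big\}=\Omega\Big(\frac{\eta\sqrt{K/N}}{\sqrt L\,\ln N}\Big).$$

On $\mathcal E_i$ we have $n_i<d_i^2/(16L)$, since $i$ is an outlier. By (9), we also have $n_{P\setminus\{i\}}\le d_i^2/(16L)$. Thus $n_P<d_i^2/(8L)$.

Fix such a pool and let $X=d_{P^+}-d_{P^-}$. Over the signs, $\mathbb EX^2=\sum_{j\in P}d_j^2\ge d_i^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $X^2\ge d_i^2/2$ with probability at least $1/12$. When this happens, one half satisfies
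$$d_{P^\pm}^2\ge d_i^2/8>Ln_P,$$
and line 4 returns. For large $C_2$, at least one of the $W$ pools of rate $r$ does so with probability at least $1-\delta$. □

### 6.3 Computational Analysis

Algorithm 2 needs $K$ and $N$ in advance. It can process the two streams separately with shared seeds, and an insertion takes time proportional to the number of counters.

When $N/K\ge\eta^{-2}$, the term $\eta^{-2}$ is at most $\eta^{-1}\sqrt{N/K}$. Theorems 6.1 and 6.2 then agree up to powers of $\log N$, provided $K$ and $N/K$ are at least $C_0$.

For fixed $\eta$, the cost $\min\{K,\sqrt{N/K}\}$ is largest at $K=N^{1/3}$. Beyond that point, having more categories makes the task easier. For example, with $K=\sqrt N$ categories, approximating the statistic within a factor of two takes $\Omega(\sqrt N)$ bits [10], while dominating it takes $\tilde O(N^{1/4})$.

Fixed slack detects statistics that exceed their null value by a constant fraction of $K$. At the finer slack $\eta=1/\sqrt K$, Theorem 6.1 shows that $\Omega(K)$ bits are needed when $N\ge K^2$.

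## 7 CONCLUSIONS

A streaming chi-square test can keep its level and retain Pearson's rejections, up to the chosen slack, without approximating the statistic on every input. For ordered data this takes polylogarithmic memory per bin, and our one-sample bound is exact up to a constant factor on long streams. For categorical data at fixed slack, it takes about the square root of the average count per category, unless storing every count is cheaper.

Several questions remain. Theorem 4.3 does not cover streams that are short relative to the universe, and we have no matching lower bound for the two-sample continuous test. We have not shown that the term $\eta^{-2}$ in Theorem 6.2 is necessary when $N/K<\eta^{-2}$. Our constants are large, and the algorithms have not been evaluated experimentally.
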